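# A Lévy–Khinchine Formula for the Large-Deviation Regularizers of Innovation Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which variational regularizers arise from continuous-domain innovation models, where the regularizer of a sequence of priors means its large-deviation rate function. We allow arbitrary sequences of real Lévy white noises on the unit cube and arbitrary speeds, under one condition: the total mass leaves some bounded interval with exponentially small probability. The functionals so obtained correspond one-to-one to compatible pairs made of an infinitely divisible law and a subadditive function. The law gives a convex cost for densities, and the function gives the cost of Dirac impulses. The class contains the Tikhonov, total-variation, Huber, Potts, and one-dimensional Mumford–Shah penalties. It excludes the elastic net and the $L_p$ penalties with $p>1$, $p\neq2$. We also find, up to asymptotic equivalence of logarithms, the right tail of every infinitely divisible law that has positive jumps. As a consequence, every symmetric non-Gaussian innovation with an asymptotically convex tail exponent has total variation as its large-amplitude regularizer.**

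***Index Terms*—Decay gap, infinite divisibility, large deviations, regularization, sparse stochastic process, total variation.**

## I. Introduction

Quadratic regularization has an exact statistical meaning: smoothing splines are the Bayes estimators of Gaussian processes [2], [3]. The status of sparsity-promoting regularizers is less clear. Total variation produces adaptive splines [4], yet the corresponding discrete priors do not keep their edge-preserving behavior when the grid is refined [5].

Amini and Unser [1] approached this question from the side of the model. They considered signals $s=\mathrm L^{-1}w$ driven by a continuous-domain innovation $w$ and showed that their linear measurements are infinitely divisible (id). A non-Gaussian id law cannot decay faster than $\exp(-\mathcal O(|x|\log|x|))$. They concluded that the $\ell_p$ penalties with $1<p<2$ are incompatible with such models.

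### A. Motivation

The decay gap is a necessary condition on scalar marginals. It does not say which functionals of the whole signal are compatible with an innovation model. Nor does it say which tails occur on the permitted side of the gap. We address both questions.

A process has no Lebesgue density, so the relation between prior and penalty needs a definition. We use the low-temperature one. Priors $w_n$ have the regularizer $J$ at speed $r_n\to\infty$ if

$$\mathbb P(w_n\approx u)\approx \mathrm e^{-r_nJ(u)}.$$

The penalty on the signal is then $J(\mathrm Ls)$. This notion differs from the mode of a fixed prior. Under a tightness condition, it identifies the variational problem on whose solutions the posterior concentrates when the noise variance is $1/r_n$.

Several rate functions are known. Long-time scaling of a Lévy process with exponential moments yields convex integral functionals [6]–[8]. For discrete models, such functionals underlie the maximum-entropy method of [9]. Weibull tails yield $\ell_p$ costs on the jumps [10], [11], and regularly varying tails yield their number [12]. These results start from a prescribed scaling and a prescribed type of tail. We ask for the set of all possible answers.

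### B. Contribution

We work with real Lévy white noises on the unit cube. The Lévy triplet may depend on $n$ in any way, provided that the total mass leaves some bounded interval with exponentially small probability. Theorem 1 states that the resulting regularizers are exactly

$$J(u)=\int\Phi(u^{\rm a})\,\mathrm d\boldsymbol x+\rho(u^{\rm c})+\sum_{\boldsymbol x}\Theta(u\{\boldsymbol x\}).$$

The three terms act on the density, the diffuse singular part, and the atoms of the measure $u$. The function $\Theta$ is lower semicontinuous, subadditive, and bounded away from zero at infinity. Its slopes at the origin determine $\rho$. Between these slopes, the conjugate of $\Phi$ is the cumulant function of an id law.

Functionals of this shape, with a general convex $\Phi$, were studied by Bouchitté and Buttazzo [13]. Our theorem identifies those that come from innovation processes. It contains the convex and the heavy-tailed rate functions above, realizes all their compatible combinations, and shows that there are no others. Theorem 2 gives the consequences for Bayesian recovery under a stronger tightness condition.

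Theorem 3 gives the logarithmic right tail of every id law with positive jumps, without any regularity assumption. The $x\log x$ barrier is classical [14, Sec. 26], and the competition between one large jump and many moderate ones is known for Weibull-type Lévy measures [15]. We deduce that a convex superlinear function is such a tail exponent precisely when it is equivalent to $x\,g(\log x)$ with $g$ concave. Theorem 4 then identifies the large-amplitude regularizer of a fixed symmetric innovation under regular-variation assumptions, which hold automatically in the convex case.

### C. Outline

Section II contains the definitions. The classification is proved in Section III and applied in Section IV. The longer technical arguments are in the appendices.

## II. Stochastic Framework

We identify $[0,1)^d$ with the torus $\mathbb T$. We fix $d/2<m\le d/2+1$ and use the Sobolev space $\mathcal H=H^{-m}(\mathbb T)$, with

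$$\|u\|^2=\sum_{\boldsymbol k\in\mathbb Z^d}(1+|\boldsymbol k|^2)^{-m}|\hat u(\boldsymbol k)|^2 .$$

Finite signed measures satisfy $|\langle u,1\rangle|\le\|u\|\le C_m\|u\|_{\mathcal M}$, where $\|\cdot\|_{\mathcal M}$ is the total-variation norm and $C_m=\|\delta_{\boldsymbol 0}\|$. The map $\boldsymbol x\mapsto\delta_{\boldsymbol x}$ is continuous, and multiplication by a smooth function is bounded on $\mathcal H$.

The set $\mathcal A_k$ of combinations of at most $k$ Dirac impulses is closed in $\mathcal H$. Indeed, a limit is supported on at most $k$ points, and it contains no derivative of an impulse because $m\le d/2+1$.

We abbreviate "lower semicontinuous" by lsc, and write $(f\,\square\, g)(a)=\inf_z\{f(z)+g(a-z)\}$.

### A. Innovation Processes

As in [1], an innovation $w$ has the characteristic functional $\exp\int f(\varphi(\boldsymbol x))\,\mathrm d\boldsymbol x$, where $f$ is a Lévy exponent with Gaussian coefficient $\sigma$ and Lévy measure $V$. Its law is determined by the rectangular measurement $X=\langle w,1\rangle$.

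For $h>0$, the Lévy–Itô decomposition gives

$$w=w^h+z^h \tag{1}$$

with independent terms. Here $z^h=\sum_ia_i\delta_{\boldsymbol x_i}$ is the compound-Poisson noise formed by the jumps with $|a_i|>h$, and $w^h$ has all exponential moments. Both are random elements of $\mathcal H$.

### B. Regularizers

Fix a speed $r_n\to\infty$ and write $\mathcal R_n(A)=-r_n^{-1}\log\mathbb P(A)$. For random elements $\xi_n$ of $\mathcal H$, let

$$\underline J(u)=\lim_{\epsilon\downarrow0}\liminf_n\mathcal R_n(\|\xi_n-u\|<\epsilon),\qquad \overline J(u)=\lim_{\epsilon\downarrow0}\limsup_n\mathcal R_n(\|\xi_n-u\|<\epsilon).$$

**Definition 1.** *The sequence $(\xi_n)$ has the regularizer $J$ if $\underline J=\overline J=J$.*

We use four standard facts.

- The functions $\underline J$ and $\overline J$ are lsc.
- Every sequence has a subsequence with a regularizer, by diagonal extraction over a countable base.
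- If every subsequence has a further subsequence with regularizer $J$, then the whole sequence has regularizer $J$.
- Call $(\xi_n)$ exponentially tight if, for each $M$, some compact set $K$ satisfies $\liminf_n\mathcal R_n(\xi_n\notin K)\ge M$. In that case a regularizer has compact sublevel sets and governs a full large-deviation principle [16, Th. 4.1.11, Lemma 1.2.18].

**Definition 2.** *Let $w_n$ be innovations and $X_n=\langle w_n,1\rangle$. The sequence is confining if $\liminf_n\mathcal R_n(|X_n|>R)>0$ for some $R$. It is strongly confining if this quantity tends to infinity with $R$.*

The weaker condition is the one that accommodates fat tails.

## III. Representation of Regularizers

### A. Admissible Pairs

Let $\Theta:\mathbb R\to[0,\infty]$ be lsc and subadditive, with $\Theta(0)=0$. Its slopes

$$c_\pm=\lim_{a\downarrow0}\frac{\Theta(\pm a)}a=\sup_{a>0}\frac{\Theta(\pm a)}a \tag{2}$$

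exist in $[0,\infty]$. To see this, let $a_j\downarrow0$ realize the lower limit, and pass to the limit in $\Theta(\pm\lfloor a/a_j\rfloor a_j)\le\lfloor a/a_j\rfloor\Theta(\pm a_j)$.

**Definition 3.** *A pair $(\kappa,\Theta)$ is admissible if*

1. *$\Theta$ is as above and $\liminf_{|a|\to\infty}\Theta(a)>0$, so that $c_\pm>0$;*
2. *$\kappa(\theta)=\log\mathbb E\,\mathrm e^{\theta Z}$ for an id variable $Z$, possibly constant, and $\kappa$ is finite on $U=(-c_-,c_+)$.*

For such a pair, let

$$\Phi(v)=\sup_{\theta\in U}\{\theta v-\kappa(\theta)\},\qquad\rho(v)=\sup_{\theta\in U}\theta v. \tag{3}$$

Then $\Theta\le\rho$ and $\Phi(v+z)\le\Phi(v)+\rho(z)$. The function $\Phi$ is nonnegative and vanishes only at $b=\kappa'(0)$. For a measure $\nu$, we set $\rho(\nu)=c_+\nu^+(\mathbb T)+c_-\nu^-(\mathbb T)$, with $0\cdot\infty=0$.

A finite signed measure $u$ consists of a density $u^{\rm a}$ and a singular part $u^{\rm s}$. Let $u^{\rm c}$ be the nonatomic part of $u^{\rm s}$. Define

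$$J_{\kappa,\Theta}(u)=\int_{\mathbb T}\Phi(u^{\rm a})\,\mathrm d\boldsymbol x+\rho(u^{\rm c})+\sum_{\boldsymbol x}\Theta(u\{\boldsymbol x\}), \tag{4}$$

and let $J_{\kappa,\Theta}=\infty$ on the rest of $\mathcal H$.

**Theorem 1.** *Fix any speed $r_n\to\infty$.*

1. *Every confining sequence of innovations has a subsequence with regularizer $J_{\kappa,\Theta}$ for some admissible pair. In particular, if the whole sequence has a regularizer, it is of this form.*
2. *For every admissible pair, some confining sequence has regularizer $J_{\kappa,\Theta}$. The sequence can be taken strongly confining if $\Theta(a)\to\infty$ as $|a|\to\infty$.*
3. *The functional determines the pair.*

Part 3 is immediate. The values of (4) on constants give $\Phi$, and its values at $b+a\delta_{\boldsymbol 0}$ give $\Theta$. The conjugate of $\Phi$ equals $\kappa$ near zero, which determines the law of $Z$.

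For Part 1, we fix a confining sequence and study the two terms of (1) for $h\in\{1,\frac12,\frac13,\dots\}$.

### B. Small Jumps

Let $\lambda_n^h=V_n(|a|>h)$ and $b_n^h=\mathbb E\langle w_n^h,1\rangle$, and put

$$\kappa_n^h(\theta)=b_n^h\theta+\frac{r_n\sigma_n^2\theta^2}2+\frac1{r_n}\int_{|a|\le h}\big(\mathrm e^{r_n\theta a}-1-r_n\theta a\big)\,\mathrm dV_n(a). \tag{5}$$

For bounded measurable $\varphi$, we have

$$\log\mathbb E\,\mathrm e^{r_n\langle w_n^h,\varphi\rangle}=r_n\int\kappa_n^h(\varphi)\,\mathrm d\boldsymbol x. \tag{6}$$

**Lemma 1.** *There are $\theta_0>0$ and $\eta_h>0$ such that, for each $h$:*

1. *$\lambda_n^h\le\mathrm e^{-\eta_hr_n}$ for large $n$;*
2. *$\limsup_n\kappa_n^h(\pm\theta_0)<\infty$ and $\limsup_n(\kappa_n^h)''(0)<\infty$;*
3. *$(w_n^h)$ is exponentially tight.*

*If the sequence is strongly confining, then $(w_n)$ is exponentially tight as well.*

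The proof is in Appendix A.

The rescaled function (5) is itself the cumulant function of an id variable $Z_n^h$. This is how infinite divisibility survives in the limit. By Lemma 1, $(Z_n^h)_n$ is tight. Moreover, for $h'<h$,

$$\kappa_n^h(\theta)-\kappa_n^{h'}(\theta)=\frac1{r_n}\int_{h'<|a|\le h}(\mathrm e^{r_n\theta a}-1)\,\mathrm dV_n(a) \tag{7}$$

is the cumulant function of a compound-Poisson variable whose rate tends to zero. Along a subsequence, all the $Z_n^h$ therefore converge in law to the same id variable $Z$. Let $\kappa$ be its cumulant function.

We extract further so that $\kappa_n^h(\theta)$ has a limit, possibly infinite, for every $h$ and every rational $\theta$. Let $U_h$ be the interior of the interval $\{\theta:\limsup_n\kappa_n^h(\theta)<\infty\}$. It has the following properties.

- It contains $(-\theta_0,\theta_0)$ and, by (7), grows as $h$ decreases.
- On $U_h$, uniform integrability and convexity give $\kappa_n^h\to\kappa$ locally uniformly. In particular, $b_n^h\to b=\kappa'(0)$.
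- Outside the closure of $U_h$, convexity gives $\kappa_n^h\to\infty$ locally uniformly.

Put $U=\bigcup_hU_h$ and define $\Phi,\rho$ by (3). Define $\Phi_h,\rho_h$ in the same way from $U_h$. Then $\Phi_h\uparrow\Phi$ and $\rho_h\uparrow\rho$ as $h\downarrow0$.

**Lemma 2.** *Along this subsequence, the following hold.*

1. *The function $\underline J$ of $(w_n^h)$ is at least $B_h$, where $B_h(v)=\int\Phi_h(v^{\rm a})+\rho_h(v^{\rm s})$ for finite measures and $B_h=\infty$ otherwise.*
2. *If $v$ is constant on the cubes of a dyadic grid and $\epsilon>0$, then*

$$\limsup_{h\downarrow0}\limsup_n\mathcal R_n(\|w_n^h-v\|<\epsilon)\le\int\Phi(v).$$

The proof is in Appendix B. Part 2 requires no steepness of $\kappa$. It thus covers the linear parts of $\Phi$, which produce total variation.

### C. Large Jumps

We extract once more so that each $(z_n^h)_n$ has a regularizer $\Gamma_h$. By stationarity, $\Lambda_h(a)=\Gamma_h(a\delta_{\boldsymbol x})$ does not depend on $\boldsymbol x$. Also $\Lambda_h(0)=0$. This definition accounts for clusters of very large jumps that nearly cancel.

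**Lemma 3.**

1. *$\Gamma_h$ is infinite outside $\bigcup_k\mathcal A_k$.*
2. *$\Gamma_h$ is subadditive, and $\Gamma_{h'}\le\Gamma_h$ for $h'\le h$.*
3. *For finitely many distinct points, $\Gamma_h(\sum_la_l\delta_{\boldsymbol x_l})=\sum_l\Lambda_h(a_l)$.*
4. *If $\theta\in U_h$, then $\Lambda_{h'}(a)\ge\min(\theta a,\eta_h)$ for all $h'$ and $a$.*

The proof is in Appendix C.

Let $\Lambda=\inf_h\Lambda_h$, and let $\Theta$ be the lsc envelope of $\rho\,\square\,\Lambda$. Decreasing limits, infimal convolutions, and lsc envelopes all preserve subadditivity. Hence $\Theta$ is subadditive, with $\Theta(0)=0$.

For $\theta\in U_h$, the function $\min((\theta a)^+,\eta_h)$ is a continuous subadditive minorant of both $\rho$ and $\Lambda$. Consequently,

$$\min\big((\theta a)^+,\eta_h\big)\le\Theta(a)\le\min\big(\rho(a),\Lambda(a)\big). \tag{8}$$

It follows that $\liminf_{|a|\to\infty}\Theta(a)>0$ and that the slopes (2) satisfy $(-c_-,c_+)=U$. The pair $(\kappa,\Theta)$ is therefore admissible.

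### D. Identification of the Regularizer

**Proof of Theorem 1, Part 1.** Let $\underline J,\overline J$ refer to $(w_n)$ along the chosen subsequence.

*Step 1: $\underline J\ge J_{\kappa,\Theta}$.* We first show that, for each $h$,

$$\underline J(u)\ge\inf_v\{B_h(v)+\Gamma_h(u-v)\}. \tag{9}$$

Let $M$ be smaller than the right side. By Lemma 1, some compact $K$ satisfies $\mathbb P(w_n^h\notin K)\le\mathrm e^{-Mr_n}$ for large $n$. By Lemma 2, each $v\in K$ has a radius $\epsilon_v$ such that, for large $n$,

$$\mathbb P(\|w_n^h-v\|<\epsilon_v)\,\mathbb P(\|z_n^h-(u-v)\|<2\epsilon_v)\le\mathrm e^{-Mr_n}.$$

Cover $K$ by finitely many of these balls, and let $\epsilon$ be their smallest radius. Independence gives $\mathbb P(\|w_n-u\|<\epsilon)\le C\mathrm e^{-Mr_n}$, which proves (9).

The expression in (9) is finite only if $v$ is a finite measure and $u-v$ is a finite combination of impulses. Then $u$ is a finite measure, and $u$ and $v$ differ only in their atoms. Lemma 3 and $\Lambda_h\ge\Theta$ give

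$$\underline J(u)\ge\int\Phi_h(u^{\rm a})+\rho_h(u^{\rm c})+\sum_{\boldsymbol x}(\rho_h\,\square\,\Theta)(u\{\boldsymbol x\}). \tag{10}$$

We claim that $\rho_h\,\square\,\Theta\uparrow\Theta$. Suppose that $\rho_h(t_h)+\Theta(a-t_h)\le M$ for all $h$. The $t_h$ are bounded because $\rho_h\ge\theta_0|\cdot|$. Any limit point $t$ satisfies $\rho(t)+\Theta(a-t)\le M$. Since $\Theta\le\rho$ and $\Theta$ is subadditive, $\Theta(a)\le M$. This proves the claim, and monotone convergence in (10) completes Step 1.

*Step 2: $\overline J\le J_{\kappa,\Theta}$.* Let $v$ be a dyadic step function. Use independence in (1), together with Lemmas 2 and 3, and let $h\downarrow0$. For any finite family of distinct points, we obtain

$$\overline J\Big(v+\sum_la_l\delta_{\boldsymbol x_l}\Big)\le\int\Phi(v)+\sum_l\Lambda(a_l). \tag{11}$$

The dyadic averages $\nu_j$ of a finite measure $\nu$ converge to $\nu$ in $\mathcal H$. Jensen's inequality and $\Phi(v+z)\le\Phi(v)+\rho(z)$ give

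$$\int\Phi(\nu_j)\le\int\Phi(\nu^{\rm a})+\rho(\nu^{\rm s}).$$

Since $\overline J$ is lsc, (11) extends to $v=\nu$, with this last bound in place of $\int\Phi(v)$.

Take $\nu=u^{\rm a}+u^{\rm c}+\sum_lt_l\delta_{\boldsymbol x_l}$, replace $a_l$ by $a_l-t_l$, and minimize over the $t_l$. Each atom now costs at most $(\rho\,\square\,\Lambda)(a_l)$. Lower semicontinuity in the amplitudes improves this to

$$\overline J\Big(u^{\rm a}+u^{\rm c}+\sum_la_l\delta_{\boldsymbol x_l}\Big)\le\int\Phi(u^{\rm a})+\rho(u^{\rm c})+\sum_l\Theta(a_l).$$

Finally, we exhaust the atoms of $u$ and use lower semicontinuity again. □

### E. Realization of All Pairs

**Proof of Theorem 1, Part 2.** Let $(\kappa,\Theta)$ be admissible. Remove from $Z$ its jumps of modulus larger than $\sqrt{r_n}$, and call the resulting cumulant function $\kappa_n$. Then $\kappa_n\to\kappa$ on $(-c_-,c_+)$. Let $w_n'$ be the innovation whose rectangular measurement has the cumulant function $r_n\kappa_n(\theta/r_n)$. Its jumps are bounded by $r_n^{-1/2}$.

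Next, choose $a_1,a_2,\dots$ so that the points $(a_j,\Theta(a_j))$ are dense in the graph of $\Theta$ over $\{a\ne0:\Theta(a)<\infty\}$. Let $w_n''$ be an independent compound-Poisson innovation with Lévy measure

$$\sum_j2^{-j}\mathrm e^{-r_n\Theta(a_j)}\delta_{a_j}.$$

If the graph is empty, take $w_n''=0$. Set $w_n=w_n'+w_n''$.

Let $S$ be the sum of the jumps of $w_n''$, or of those with modulus larger than $h$. Expand its law according to the number of jumps. Subadditivity gives, for every Borel set $O$,

$$\mathbb P(S\in O)\le\sum_{k\ge0}\frac1{k!}\,\mathrm e^{-r_n\inf_O\Theta}=\mathrm e^{1-r_n\inf_O\Theta}. \tag{12}$$

Together with Chernoff's bound for $w_n'$, this proves both claims about confinement.

Now apply the construction of Part 1 to an arbitrary subsequence. For large $n$,

$$\kappa_n^h(\theta)=\kappa_n(\theta)+\frac1{r_n}\sum_{|a_j|\le h}2^{-j}\mathrm e^{-r_n\Theta(a_j)}\big(\mathrm e^{r_n\theta a_j}-1\big).$$

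If $\theta\in(-c_-,c_+)$ and $h$ is small, then $\theta a\le\Theta(a)$ for $|a|\le h$. The sum is then bounded, so $\kappa_n^h(\theta)\to\kappa(\theta)$.

If $\theta>c_+$, some $a_j\in(0,h]$ has $\Theta(a_j)\le c_+a_j<\theta a_j$. Since $\kappa_n(\theta)\ge\theta\kappa_n'(0)$ is bounded below, $\kappa_n^h(\theta)\to\infty$. The case $\theta<-c_-$ is the same. The construction therefore returns the given $\kappa$ and $U$.

By (12) and lower semicontinuity, $\Lambda\ge\Theta$, and so $\rho\,\square\,\Lambda\ge\Theta$. The event of a single jump gives $\Lambda(a_j)\le\Theta(a_j)$. By density in the graph, the lsc envelope of $\rho\,\square\,\Lambda$ is the given $\Theta$. Every subsequence thus has a further subsequence with regularizer $J_{\kappa,\Theta}$. □

## IV. Consequences of the Representation

### A. Variational Recovery

**Illustration 1.** *The following penalties are of the form (4). In the $\ell_p$ and Potts rows, $u$ must be purely atomic. The names Potts and Mumford–Shah [17] refer to $d=1$ and $u=s'$.*

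| Penalty | $\kappa(\theta)$ | $\Theta(a)$, $a\neq0$ |
|---|---|---|
| Tikhonov, $\frac12\int u^2$ | $\theta^2/2$ | $\infty$ |
| Total variation | $0$ | $\lvert a\rvert$ |
| Huber | $\theta^2/2$ | $c\lvert a\rvert$ |
| Entropy, $\int(u\log u-u+1)$ | $\mathrm e^\theta-1$ | $\infty$ |
| $\ell_p$ on impulses, $0<p<1$ | $0$ | $\lvert a\rvert^p$ |
| Potts | $0$ | $1$ |
| Mumford–Shah | $\theta^2/2$ | $c$ |

The cost of impulses is thus very flexible. The cost of densities is rigid.

**Corollary 1.** *Let $\Phi$ come from an admissible pair. Either $\Phi(v)=\rho(v-b)$, or $\Phi$ is real-analytic near $b$ with $\Phi''(b)>0$. If $\Phi$ is even and finite, then it is either exactly quadratic or $\mathcal O(|v|\log|v|)$ at infinity.*

**Proof.** If $Z$ is constant, (3) gives the first form. Otherwise $\kappa''>0$, and $\Phi'$ is the local inverse of the analytic function $\kappa'$.

If $\Phi$ is even, then $c_+=c_-$ and $Z$ is symmetric. When $c_+<\infty$, we have $\Phi(v)\le c_+|v|$. When $c_+=\infty$ and $Z$ has jumps, $\kappa(\theta)\ge c(\cosh(a\theta)-1)$ for some $a,c>0$, which gives the growth bound. In the remaining case $Z$ is Gaussian, and finiteness makes $\Phi$ quadratic. □

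No confining sequence can therefore produce $\int|u|^p$ with $p>1$, $p\neq2$, or the elastic net $\int(|u|+u^2)$.

We now pass from priors to estimators. Let $\mathrm H:\mathcal H\to\mathbb R^K$ be bounded and linear. This covers measurements of $s$ whose kernels satisfy $\mathrm L^{-1*}\psi_k\in H^m(\mathbb T)$. We observe $\mathbf y=\mathrm Hw_n+r_n^{-1/2}\mathbf n$, with $\mathbf n$ independent standard Gaussian noise.

**Theorem 2.** *Let $(w_n)$ be strongly confining.*

1. *Suppose that it has the regularizer $J$. For every $\mathbf y$, the functional*

$$F_{\mathbf y}(u)=\tfrac12|\mathbf y-\mathrm Hu|^2+J(u)$$

   *has a nonempty compact set of minimizers. The posterior mass outside any neighborhood of this set is exponentially small in $r_n$.*

2. *Let $\mathrm Hu=\langle u,1\rangle$, and let $\Phi_0$ be finite and convex. Suppose that, for every $y$, the posterior concentrates at the constant function whose value minimizes $\frac12(y-v)^2+\Phi_0(v)$. Then, up to an additive constant, $\Phi_0$ is the function $\Phi$ of an admissible pair.*

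**Proof.** By Lemma 1, the priors satisfy a full large-deviation principle, and $F_{\mathbf y}$ has compact sublevel sets. The posterior has a density proportional to $\exp(-r_n|\mathbf y-\mathrm Hu|^2/2)$ with respect to the prior. Varadhan's lemma [16, Sec. 4.3] shows that a closed set $C$ has posterior decay rate at least $\inf_CF_{\mathbf y}-\min F_{\mathbf y}$. This is positive when $C$ contains no minimizer.

For Part 2, extract a subsequence with regularizer $J_{\kappa,\Theta}$. By Part 1, the stated constant minimizes $F_y$. In particular, it minimizes $\frac12(y-v)^2+\Phi(v)$ over constants $v$. The convex functions $\Phi$ and $\Phi_0$ thus have the same proximal map. Hence they have the same subdifferential and differ by a constant. □

For $p>1$, Jensen's inequality shows that the $L_p$-regularized solution with this single measurement is constant. For strongly confining priors, the exclusion of $p\ne2$ therefore holds for the estimators too.

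### B. Decay Rate

Let $X$ be id with $V((0,\infty))>0$, and call $T(x)=-\log\mathbb P(X\ge x)$ its tail exponent. Among symmetric laws, the assumption excludes only the Gaussians. We say that $\Psi$ is *attainable* if $\Psi(x)\sim T(x)$ as $x\to\infty$ for some such $X$.

Choose $a_0>0$ with $V([a_0,\infty))>0$, and define

$$\ell(a)=\log\frac{V([a_0,\infty))}{V([a,\infty))}\in[0,\infty],\qquad a\ge a_0,$$

$$G_\ell(x)=\inf\Big\{\log k!+\sum_{i=1}^k\ell(a_i):\ k\ge1,\ a_i\ge a_0,\ \sum_{i=1}^ka_i\ge x\Big\}. \tag{13}$$

Every nondecreasing, left-continuous, unbounded $\ell$ with $\ell(a_0)=0$ comes from a symmetric compound-Poisson law.

**Theorem 3.**

1. *For every id law with positive jumps, $T\sim G_\ell$. The attainable functions are thus exactly those equivalent to some $G_\ell$.*
2. *Every concave, increasing, unbounded $\Psi:[0,\infty)\to[0,\infty)$ is attainable.*
3. *A convex $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(x)/x\to\infty$ is attainable if and only if $\Psi(x)\sim x\,g(\log x)$ for a concave function $g$ on $[0,\infty)$.*

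The proof is in Appendix D.

**Illustration 2.** *All the exponents $x(\log x)^\beta$ with $0\le\beta\le1$ are attainable. However, staying below the gap is not enough. Let $\Psi'(x)=2^j$ for $4^j\le\log x<4^{j+1}$. This $\Psi$ is convex and of order $x\sqrt{\log x}$. The ratio $\Psi(x)/x$ asymptotically doubles between $\log x=4^j$ and $\log x=4^j+j$. No concave function of $\log x$ can do so, and $\Psi$ is not attainable.*

### C. A Fixed Innovation at Large Amplitude

**Theorem 4.** *Let $w$ be a symmetric non-Gaussian innovation, and let $T$ be the tail exponent of $\langle w,1\rangle$. Let $t_n\to\infty$, $w_n=w/t_n$, and $r_n=T(t_n)$.*

1. *If $T$ is regularly varying with index $p>0$, then $p\le1$ and $(w_n)$ is strongly confining. Its regularizer is (4) with $\kappa=0$ and $\Theta(a)=|a|^p$.*
2. *If $T$ is equivalent to a convex function, then Part 1 applies with $p=1$, and the regularizer is $\|u\|_{\mathcal M}$.*
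3. *If $V([t,\infty))$ is regularly varying with index $-\alpha<0$, then $(w_n)$ is confining. Its regularizer is the number of impulses on $\bigcup_k\mathcal A_k$ and is infinite elsewhere.*

**Proof.** *Part 1.* We have $G_\ell(x)\le\log(\lceil x/a_0\rceil!)$, so $p\le1$. Since $T(xt_n)/T(t_n)\to x^p$, the sequence is strongly confining and $X_n$ has the rate function $|x|^p$.

Consider any subsequence with regularizer $J_{\kappa,\Theta}$. Symmetry gives $b=0$. By Jensen's inequality and subadditivity, the infimum of (4) under the constraint $\langle u,1\rangle=x$ is $(\Phi\,\square\,\Theta)(x)$. The contraction principle therefore gives

$$(\Phi\,\square\,\Theta)(x)=|x|^p.$$

If $Z$ were not constant, Corollary 1 would make the left side $\mathcal O(x^2)$ near zero. Hence $\kappa=0$, so that $\Phi=\rho\ge\Theta$ and $\Theta=\Phi\,\square\,\Theta=|\cdot|^p$. This does not depend on the subsequence.

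*Part 2.* The convex function is either asymptotically linear or, by Theorem 3, equivalent to $x\,g(\log x)$ with $g$ concave and unbounded. In both cases it is regularly varying with index one.

*Part 3.* Here $G_\ell(x)\le\ell(x)\sim\alpha\log x$. Treating $k\le\log^2x$ and $k>\log^2x$ separately in (13) gives the matching lower bound. Thus $T(x)\sim\alpha\log x$, and $\mathcal R_n(|X_n|\ge\epsilon)\to1$ for every $\epsilon>0$.

The sequence is therefore confining, and each subsequential regularizer is at least $1$ wherever $\langle u,1\rangle\ne0$. This forces $\Theta\ge1$ off zero and, by convexity, $\Phi=\infty$ off zero. Jumps of $w$ in $[at_n,(a+\epsilon)t_n)$ have intensity $t_n^{-\alpha+o(1)}$ for each $a>0$. The event of a single such jump gives $\Theta(\pm a)\le\Lambda(\pm a)\le1$. □

In the setting of Part 1, contraction also gives, for every nonzero $\varphi\in H^m(\mathbb T)$,

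$$-\log\mathbb P(\langle w,\varphi\rangle\ge t)\sim T(t)/\|\varphi\|_\infty^p.$$

This is a quantitative counterpart of the preservation of tail decay in [1].

**Illustration 3.** *The Laplace innovation has an asymptotically linear tail exponent. For the compound-Poisson innovation with standard Gaussian amplitudes, the bounds (18) and (19) of Appendix D give $T(x)\sim x\sqrt{2\log x}$. Both lead to total variation. In the second model, a large measurement is most likely produced by many moderate jumps. By Theorem 2, the posteriors of both rescaled models concentrate on the solutions of a total-variation problem of the type studied in [4].*

## V. Conclusion

For confining sequences of Lévy innovations on the unit cube, we have found all large-deviation regularizers. Small jumps merge into an id law, which fixes the cost of densities. Large jumps leave a subadditive cost on impulses. The only interaction between the two is through the slopes of that cost at the origin.

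For a single id law with positive jumps, formula (13) gives the tail exponent up to asymptotic equivalence. Among symmetric innovations with an asymptotically convex tail exponent, the Gaussian ones lead to quadratic regularization at large amplitude, and all the others lead to total variation.

## Appendix A: Proof of Lemma 1

Choose $R\ge1$ and $\gamma>0$ such that $q_n:=4\,\mathbb P(|X_n|>R)\le\mathrm e^{-\gamma r_n}$ for large $n$. Let $Y$ be the symmetric Lévy process for which $Y_1$ is the difference of two independent copies of $X_n$. Lévy's inequality gives

$$\mathbb P\Big(\sup_{t\le1}|Y_t|>2R\Big)\le q_n.$$

A jump of modulus larger than $4R$ forces this event. Hence $1-\exp(-2V_n(|a|>4R))\le q_n$ and, for large $n$,

$$V_n(|a|>4R)\le q_n. \tag{14}$$

Let $Y'$ be $Y$ without these jumps. It leaves $[-2R,2R]$ by time one with probability at most $q_n$, and its modulus at the exit is at most $6R$. The strong Markov property gives $\mathbb P(|Y_1'|>6Rk)\le q_n^k$.

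With $\theta_0=\gamma/(12R)$, summing over $k$ yields $\mathbb E\,\mathrm e^{r_n\theta_0Y_1'}\le\mathrm e^{\gamma r_n}$ for large $n$. Equivalently,

$$r_n\sigma_n^2\theta_0^2+\frac2{r_n}\int_{|a|\le4R}\big(\cosh(r_n\theta_0a)-1\big)\,\mathrm dV_n(a)\le\gamma. \tag{15}$$

Part 1 follows from (14) and (15).

By (15), the nonlinear part of (5) is at most $\gamma$ at $\pm\theta_0$, and $(\kappa_n^h)''(0)\le\gamma/\theta_0^2$. The variance of $\langle w_n^h,1\rangle$ is $(\kappa_n^h)''(0)/r_n$. Together with Part 1, this shows that $X_n-b_n^h\to0$ in probability. Hence $\limsup_n|b_n^h|\le R$, which proves Part 2.

For $\|\varphi\|_\infty\le1$, Part 2 and (6) give $\mathbb E\exp(r_n\theta_0|\langle w_n^h,\varphi\rangle|)\le2\mathrm e^{Cr_n}$. Since $x\le\mathrm e^{\theta_0x}/\theta_0$, the Fourier coefficients of $w_n^h$ are uniformly bounded in $L_{r_n}(\mathbb P)$. Fix $m'\in(d/2,m)$. The inequalities of Minkowski and Markov give

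$$\mathbb P(\|w_n^h\|_{H^{-m'}}>M)\le(C'/M)^{r_n}.$$

Closed balls of $H^{-m'}$ are compact in $\mathcal H$, which proves Part 3.

Finally, $z_n^1$ has at most $k$ jumps, all of modulus at most $4R$, except with probability $(\lambda_n^1)^k+V_n(|a|>4R)$. Such measures form a compact set. Under strong confinement, (14) shows that the exceptional probability has arbitrarily large decay rate when $k$ and $R$ are large. Thus $(z_n^1)$ is exponentially tight, and so is $(w_n)$. □

## Appendix B: Proof of Lemma 2

*Part 1.* Let $\varphi$ be smooth with values in $U_h$. Chernoff's bound and (6) give

$$\underline J(v)\ge\langle v,\varphi\rangle-\int\kappa(\varphi). \tag{16}$$

All smooth $\varphi$ with $\|\varphi\|_\infty\le\theta_0/2$ are allowed. Hence $\underline J(v)=\infty$ unless $v$ is a finite measure.

For a finite measure, we use the standard duality argument of [18]. Approximation in $L_1(\mathrm d\boldsymbol x+|v|)$ extends (16) to Borel functions with values in a compact interval $I\subset U_h$ that contains zero. On a Lebesgue-null set carrying $v^{\rm s}$, let $\varphi$ be the endpoint of $I$ that matches the sign of $v^{\rm s}$. Elsewhere, let it maximize $\theta v^{\rm a}-\kappa(\theta)$ over $I$. Letting $I$ increase to $U_h$ gives $\underline J(v)\ge B_h(v)$.

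*Part 2.* We may assume that $\int\Phi(v)<\infty$. Fix $h$. For each of the finitely many values $t$ of $v$, let $\theta_n$ maximize

$$\theta t-\kappa_n^h(\theta)-h\theta^2/2$$

over $\mathbb R$. Then $(\kappa_n^h)'(\theta_n)=t-h\theta_n$. Since $(\kappa_n^h)'(\theta_n)-b_n^h$ has the sign of $\theta_n$,

$$|(\kappa_n^h)'(\theta_n)-b_n^h|+h|\theta_n|=|t-b_n^h|.$$

Thus $\theta_n$ is bounded. The maximum is nonnegative, so $\kappa_n^h(\theta_n)$ is bounded above. All limit points of $\theta_n$ therefore lie in the closure of $U_h$.

For $0<\tau<1$, the points $\tau\theta_n$ eventually stay in a compact subset of $U_h$. Convexity gives

$$\tau\big(\theta_nt-\kappa_n^h(\theta_n)\big)\le\tau\theta_nt-\kappa_n^h(\tau\theta_n)\le\Phi(t)+o(1).$$

Letting $\tau\uparrow1$, we obtain

$$h\theta_n^2/2\le\theta_nt-\kappa_n^h(\theta_n)\le\Phi(t)+o(1). \tag{17}$$

For $|a|\le h$, we have $a^2\mathrm e^{r_n\theta a}\le a^2+h|a(\mathrm e^{r_n\theta a}-1)|$. The expression inside the modulus has the sign of $\theta$. Hence

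$$\frac{(\kappa_n^h)''(\theta_n)}{r_n}\le\frac{(\kappa_n^h)''(0)}{r_n}+h\,|(\kappa_n^h)'(\theta_n)-b_n^h|\le h|t-b|+o(1).$$

Let $\varphi_n$ be the step function formed by these maximizers. Let $\mathbb Q_n$ have density proportional to $\exp(r_n\langle w_n^h,\varphi_n\rangle)$ with respect to $\mathbb P$. Under $\mathbb Q_n$, the noise is still independent on disjoint sets. Its mean density is $v-h\varphi_n$, and its variance density is $(\kappa_n^h)''(\varphi_n)/r_n$. The preceding bounds give

$$\mathbb E_{\mathbb Q_n}\|w_n^h-v\|^2\le2h\int\Phi(v)+C_m^2h\int|v-b|+o(1).$$

Thus the event $A=\{\|w_n^h-v\|<\epsilon\}$ satisfies $\liminf_n\mathbb Q_n(A)\ge1-C_vh/\epsilon^2$.

By (17), the relative entropy satisfies

$$D(\mathbb Q_n\|\mathbb P)=r_n\int\big(\varphi_n(v-h\varphi_n)-\kappa_n^h(\varphi_n)\big)\le r_n\Big(\int\Phi(v)+o(1)\Big).$$

We insert this into the inequality $\mathbb Q_n(A)\log(1/\mathbb P(A))\le D(\mathbb Q_n\|\mathbb P)+\log2$. Letting $n\to\infty$ and then $h\downarrow0$ completes the proof. □

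## Appendix C: Proof of Lemma 3

Write $z=z_n^h$ and $\lambda=\lambda_n^h$, and let $N$ be the number of jumps of $z$. For large $n$,

$$\mathbb P(N>k)\le\lambda^k\le\mathrm e^{-k\eta_hr_n}.$$

*Part 1.* Since $\mathcal A_k$ is closed, $\Gamma_h\ge k\eta_h$ outside it. This holds for every $k$.

*Part 2.* Superpose two independent copies of $z$. The resulting point configuration has density $2^N\mathrm e^{-\lambda}$ with respect to that of one copy. Hence

$$\mathbb P(\|z-u\|<\epsilon)\,\mathbb P(\|z-u'\|<\epsilon)\le2^k\,\mathbb P(\|z-u-u'\|<2\epsilon)+(2\lambda)^k.$$

Subadditivity follows by letting $n\to\infty$, $\epsilon\downarrow0$, and $k\to\infty$, in this order.

For monotonicity, consider the event that no jump has modulus in $(h',h]$. It is independent of $z_n^h$, its probability tends to one, and on it $z_n^{h'}=z_n^h$.

*Part 3.* Part 2 gives one inequality. For the other, let $u=\sum_la_l\delta_{\boldsymbol x_l}$ and fix $k$. Around each $\boldsymbol x_l$, choose concentric balls $D_{l,0}\subset\dots\subset D_{l,k+1}$ of increasing radii, with the largest balls pairwise disjoint. For $0\le j\le k$, let $\chi_{l,j}$ be smooth, equal to one on $D_{l,j}$, and zero outside $D_{l,j+1}$.

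If $N\le k$, there is a $j$ for which none of the shells $D_{l,j+1}\setminus D_{l,j}$ contains a jump. For this $j$, the restriction $z|_{D_{l,j}}$ equals $\chi_{l,j}z$. Therefore $\|z-u\|<\epsilon$ implies

$$\big\|z|_{D_{l,j}}-a_l\delta_{\boldsymbol x_l}\big\|<C\epsilon\quad\text{for all }l,$$

where $C$ depends only on the cutoffs.

For fixed $j$, these restrictions are independent. Requiring that there be no jump outside $D$ also shows that $\mathbb P(z|_D\in O)\le\mathrm e^\lambda\,\mathbb P(z\in O)$. Thus

$$\mathbb P(\|z-u\|<\epsilon)\le\lambda^k+(k+1)\prod_l\mathrm e^\lambda\,\mathbb P(\|z-a_l\delta_{\boldsymbol x_l}\|<C\epsilon).$$

We take limits in the same order as in Part 2.

*Part 4.* By monotonicity, we may assume that $h'\le h$. Let $S$ be the sum of the jumps with modulus in $(h',h]$. Then

$$\mathbb P(\|z_n^{h'}-a\delta_{\boldsymbol 0}\|<\epsilon)\le\lambda_n^h+\mathbb P(|S-a|<\epsilon).$$

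For $\theta\in U_h$, (7) gives $r_n^{-1}\log\mathbb E\,\mathrm e^{r_n\theta S}=\kappa_n^h(\theta)-\kappa_n^{h'}(\theta)\to0$. Chernoff's bound completes the proof. □

## Appendix D: Proof of Theorem 3

Write $G=G_\ell$. This function is finite and nondecreasing, and it tends to infinity. Adding a jump $a_0$ to a nearly optimal configuration costs $\log(k+1)$, while $\log k!\le G(x)+1$. Hence $G(x+c)\sim G(x)$ for every fixed $c$.

*Part 1.* Decompose $X=\sum_{i\le N}A_i+Y$. The sum collects the jumps of size at least $a_0$, and $Y$ is independent of it. The variable $N$ is Poisson with some mean $\lambda>0$, and $\mathbb P(A_i\ge a)=\mathrm e^{-\ell(a)}$.

Choose $c$ with $\mathbb P(Y\ge-c)\ge1/2$. Whenever $\sum_{i=1}^ka_i\ge x+c$,

$$\mathbb P(X\ge x)\ge\frac{\mathrm e^{-\lambda}\lambda^k}{2\,k!}\prod_{i=1}^k\mathrm e^{-\ell(a_i)}.$$

Since $k|\log\lambda|\le\epsilon\log k!+C_\epsilon$, we obtain $T(x)\le(1+\epsilon)G(x+c)+C_\epsilon'$.

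For the reverse bound, note that $Y$ has no jump above $a_0$. The Lévy–Khinchine formula gives $\log\mathbb E\,\mathrm e^{\theta Y}\le C\mathrm e^{a_0\theta}$ for $\theta\ge0$. Chernoff's bound with $\mathrm e^{a_0\theta}=j$ gives $\mathbb P(Y\ge a_0j)\le\mathrm e^{Cj}/j!$. Hence $N'=\lceil Y^+/a_0\rceil$ satisfies $\mathbb P(N'=j)\le C_1^j/j!$.

Now $X\le\sum_iA_i+a_0N'$ and $\ell(a_0)=0$. The event $X\ge x>0$ therefore implies

$$G(x)\le W:=\log(N+N')!+\sum_{i\le N}\ell(A_i).$$

We have $\mathbb P(\ell(A_i)>t)\le\mathrm e^{-t}$, so $\mathbb E\,\mathrm e^{(1-\epsilon)\ell(A_i)}\le1/\epsilon$. Using $(k+j)!\le2^{k+j}k!\,j!$, we get

$$\mathbb E\,\mathrm e^{(1-\epsilon)W}\le\sum_{k,j\ge0}\frac{(2\lambda/\epsilon)^k(2C_1)^j}{(k!\,j!)^\epsilon}<\infty.$$

Markov's inequality gives $T(x)\ge(1-\epsilon)G(x)-C_\epsilon$.

*Part 2.* Take $a_0=1$ and $\ell=\Psi-\Psi(1)$. A single jump gives $G(x)\le\Psi(x)$ for $x\ge1$. Subadditivity of $\Psi$ gives

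$$G(x)\ge\Psi(x)+\inf_k\{\log k!-k\Psi(1)\},$$

and the infimum is finite.

*Part 3.* For any $\ell$, the function

$$g_\ell(v)=\inf_{a\ge a_0}\frac{\ell(a)+v}{a},\qquad v\ge0,$$

is finite, nonnegative, concave, and nondecreasing. Insert $\ell(a_i)\ge a_i\,g_\ell(\log x)-\log x$ into (13), and use $x^k/k!\le\mathrm e^x$. For $x\ge1$, this gives

$$G(x)\ge x\big(g_\ell(\log x)-1\big). \tag{18}$$

Using $k=\lceil x/a\rceil$ equal jumps of size $a\ge a_0$ gives

$$\frac{G(ka)}{ka}\le\frac{\ell(a)+\log x}{a}+C, \tag{19}$$

where $C$ depends only on $a_0$. Together, (18) and (19) show that

$$\inf_{t\ge x}\frac{G(t)}t=g_\ell(\log x)+\mathcal O(1).$$

If $G\sim\Psi$ with $\Psi$ convex and superlinear, the left side is equivalent to $\Psi(x)/x$. This proves necessity.

For sufficiency, let $\Psi(x)\sim x\,g(\log x)$. The concave function $g$ tends to infinity and is therefore increasing. Replace it by the equivalent function

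$$g(v+1)-g(1)+2(1-\mathrm e^{-v/2}).$$

We may then assume that $g(0)=0$ and that the right derivative satisfies $\mathrm e^{-v/2}\le g'(v)\le g'(0)<\infty$. Set

$$a_0=1/g'(0),\qquad\ell(a)=\sup_{v\ge0}\{a\,g(v)-v\}.$$

This $\ell$ is nondecreasing, left-continuous, and unbounded, with $\ell(a_0)=0$. For $a=1/g'(v)$, the supremum is attained at $v$. Hence $g_\ell=g$.

When $v=\log x$, this choice satisfies $a\le\sqrt x$. The bounds (18) and (19) then give

$$x\big(g(\log x)-1\big)\le G(x)\le(x+\sqrt x)\big(g(\log x)+C\big).$$

Thus $G\sim\Psi$, and Part 1 completes the proof. □

## References

[1] A. Amini and M. Unser, "Sparsity and infinite divisibility," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[2] G. S. Kimeldorf and G. Wahba, "A correspondence between Bayesian estimation on stochastic processes and smoothing by splines," *Ann. Math. Statist.*, vol. 41, 1970.

[3] M. Unser, "Generalized splines and Gaussian processes," arXiv:2608.28446, 2026.

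[4] M. Unser, J. Fageot, and J. P. Ward, "Splines are universal solutions of linear inverse problems with generalized TV regularization," *SIAM Rev.*, vol. 59, 2017.

[5] M. Lassas and S. Siltanen, "Can one use total variation prior for edge-preserving Bayesian inversion?" *Inverse Problems*, vol. 20, 2004.

[6] J. Lynch and J. Sethuraman, "Large deviations for processes with independent increments," *Ann. Probab.*, vol. 15, 1987.

[7] A. A. Mogulskii, "Large deviations for processes with independent increments," *Ann. Probab.*, vol. 21, 1993.

[8] C. Léonard, "Large deviations for Poisson random measures and processes with independent increments," *Stochastic Process. Appl.*, vol. 85, 2000.

[9] F. Gamboa and E. Gassiat, "Bayesian methods and maximum entropy for ill-posed inverse problems," *Ann. Statist.*, vol. 25, 1997.

[10] N. Gantert, "Functional Erdős–Rényi laws for semiexponential random variables," *Ann. Probab.*, vol. 26, 1998.

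[11] M. Bazhba, J. Blanchet, C.-H. Rhee, and B. Zwart, "Sample path large deviations for Lévy processes and random walks with Weibull increments," *Ann. Appl. Probab.*, vol. 30, 2020.

[12] C.-H. Rhee, J. Blanchet, and B. Zwart, "Sample path large deviations for Lévy processes and random walks with regularly varying increments," *Ann. Probab.*, vol. 47, 2019.

[13] G. Bouchitté and G. Buttazzo, "New lower semicontinuity results for nonconvex functionals defined on measures," *Nonlinear Anal.*, vol. 15, 1990.

[14] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, 1999.

[15] P. Imkeller, I. Pavlyukevich, and T. Wetzel, "First exit times for Lévy-driven diffusions with exponentially light jumps," *Ann. Probab.*, vol. 37, 2009.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[17] D. Mumford and J. Shah, "Optimal approximations by piecewise smooth functions and associated variational problems," *Comm. Pure Appl. Math.*, vol. 42, 1989.

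[18] R. T. Rockafellar, "Integrals which are convex functionals, II," *Pacific J. Math.*, vol. 39, 1971.
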